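\documentclass[a4paper,12pt]{article}
\usepackage[sort&compress]{natbib}
\bibpunct{(}{)}{;}{a}{}{,}
\usepackage{amsthm,amsmath,amssymb,fullpage}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{assumption}{Assumption}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\E}{\mathsf{E}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\artanh}{artanh}

\title{Exact concentration of the Gibbs posterior for the minimum clinically important difference}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The minimum clinically important difference (MCID) is the cutoff on a diagnostic scale that best predicts whether a patient reports a benefit. Syring and Martin constructed a Gibbs posterior for the MCID and proved that its mass outside a shrinking neighborhood of the truth vanishes in probability. We determine the size of this mass. Its expectation is $\exp\{-(1+o(1))nI\}$, for an exponent $I$ given by a variational formula, uniformly over small radii and all learning rates, as soon as $nI$ diverges. The result covers a covariate-dependent MCID in any fixed dimension, and needs neither a monotone response nor a correctly specified decision rule. It yields a necessary and sufficient condition for concentration. It also shows that, for a large enough learning rate, no locally consistent procedure has a better exponent. For a scalar MCID with a monotone response, we obtain $I$ in closed form, along with the bound $Ce^{-nI}$ for every sample size.
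\end{abstract}

\section{Introduction}
\label{S:intro}

A treatment can move a diagnostic score by a detectable amount and still leave patients feeling no better. The \emph{minimum clinically important difference}, or MCID, was introduced by \citet{jaeschke} to mark the point at which a change starts to matter. \citet{hedayat} defined it as the cutoff on the score that best predicts a binary patient-reported outcome, and also allowed the cutoff to depend on a patient's covariates.

Since the MCID minimizes a risk, one can form a posterior distribution for it by putting the empirical risk in the place of a negative log-likelihood \citep{catoni,bissiri}. \citet{sm17} studied this Gibbs posterior for a scalar MCID and a monotone response probability. Their main theorem says that the posterior mass at distance more than $a_nn^{-1/(1+2\gamma)}$ from the MCID is $o_P(1)$ whenever $a_n\to\infty$, where $\gamma$ measures the flatness of the response. This leaves open how small the mass is, how it depends on the learning rate, and whether some other procedure could make it smaller.

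In this paper we answer these three questions. We find the logarithm of the expected mass up to a factor $1+o(1)$, by proving matching upper and lower bounds. The bounds apply however slowly $a_n$ diverges, for every learning rate, in any fixed dimension, and without monotonicity. We then show that the Gibbs posterior with a large enough learning rate attains an information bound that applies to all locally consistent procedures. In the setting of \citet{sm17} the answer is explicit. For instance, suppose the response probability $\eta$ has a positive derivative at the MCID $\theta^\star$, and the score has density $p$. For shrinking neighborhoods, their $o_P(1)$ term then has expectation
\[ \exp\bigl\{-\bigl(\tfrac23+o(1)\bigr)\,p(\theta^\star)\,\eta'(\theta^\star)^2\,a_n^3\bigr\}. \]

Some comments on related work are needed. General concentration theory for Gibbs posteriors has since been developed by \citet{gm20}, by \citet{sm23}, who treat data-dependent learning rates and a personalized MCID, and by \citet{mildner}, who obtains almost sure rates. These results cover many more losses than ours, but they give upper bounds and do not identify the exponent of the expected mass. \citet{jpw} describe how the limit law of the posterior \emph{mean} in cube-root problems changes with the learning rate. For point estimators, \citet{groeneboom} found the tail of the cube-root limit law, \citet{gao} proved moderate deviation results for estimators of monotone functions, \citet{kerk} gave deviation bounds for classifiers that are optimal up to constants in the exponent, and \citet{hendel} studied the error exponent of empirical risk minimization at a fixed tolerance. We know of no earlier result giving the exact exponent for this posterior on shrinking neighborhoods.

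Section~\ref{S:mcid} sets up the problem and recalls the theorem to be improved. Section~\ref{S:main} states the results, Section~\ref{S:examples} works through two examples, and Section~\ref{S:discuss} concludes. All proofs are in the Appendix.

\section{Minimum clinically important difference}
\label{S:mcid}

\subsection{Notation and definitions}

Each patient has a diagnostic measure $X\in\RR$, a covariate vector $Z\in\RR^d$, and a reported outcome $Y\in\{-1,1\}$. We observe $n$ independent copies of $(X,Z,Y)\sim P$, with empirical measure $\PP_n$. The cutoff for a patient with covariate $z$ is $\theta^\top z$, and the loss is
\[ \ell_\theta(x,z,y)=\tfrac12\{1-y\sign(x-\theta^\top z)\},\qquad \theta\in\RR^d, \]
with $\sign(0)=1$. The scalar MCID is the case $d=1$, $Z\equiv1$. For any law $Q$ of $(X,Z,Y)$, define the risk and the excess risk by
\[ R_Q(\theta)=Q\ell_\theta,\qquad \Delta_Q(\theta)=R_Q(\theta)-\inf_{\theta'}R_Q(\theta'). \]
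Let $K(Q)=Q\log(dQ/dP)$ be the Kullback--Leibler divergence, which is infinite unless $Q\ll P$. We abbreviate $R=R_P$ and $R_n=R_{\PP_n}$, and write $\E$ and $\E_Q$ for expectations over samples from $P$ and $Q$. The MCID $\theta^\star$ is a minimizer of $R$, and
\[ A_t=\{\theta:|\theta-\theta^\star|>t\}. \]

\subsection{The Gibbs posterior and its known rate}
\label{SS:known}

Given a prior probability measure $\Pi$ and a learning rate $\omega\in(0,\infty)$, the Gibbs posterior is
\[ \Pi_n^\omega(A)=\frac{\int_Ae^{-\omega nR_n(\theta)}\,\Pi(d\theta)}{\int e^{-\omega nR_n(\theta)}\,\Pi(d\theta)}. \]
In the scalar case, let $\eta(x)=P(Y=1\mid X=x)$ be non-decreasing, let $X$ and the prior have densities that are positive and continuous near $\theta^\star$, and suppose that
\begin{equation}
\label{eq:margin}
|\eta(\theta^\star\pm x)-\tfrac12|\gtrsim x^\gamma\quad\text{for small $x>0$}.
\end{equation}
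Put $r=(1+2\gamma)^{-1}$ and $t_n=a_nn^{-r}$, with $a_n\to\infty$. Theorem~2 of \citet{sm17} states that $\Pi_n^1(A_{t_n})=o_P(1)$. Their Lemma~1 extends this to vanishing learning rates with $n^{\gamma r}\omega_n\to\infty$. They write \eqref{eq:margin} with $\eta(\theta^\star)$ in place of $\frac12$. The two versions agree when $\eta$ is continuous at $\theta^\star$; at a jump, it is the distance from $\frac12$ that controls the risk.

\section{Exact concentration of the Gibbs posterior}
\label{S:main}

\subsection{Motivation}

Informally, the sample resembles one from another law $Q$ with probability about $e^{-nK(Q)}$. When it does, the posterior gives a point $\theta$ a weight of about $e^{-n\omega\Delta_Q(\theta)}$. This suggests the exponent
\begin{equation}
\label{eq:I}
I_\omega(t)=\inf_Q\Bigl\{K(Q)+\omega\inf_{|\theta-\theta^\star|\ge t}\Delta_Q(\theta)\Bigr\}.
\end{equation}
We also allow $\omega=\infty$ here, with $\infty\cdot0=0$. Thus $I_\infty(t)$ is the smallest divergence needed to move the MCID by at least $t$.

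For fixed $t$ and $\omega$, this is the familiar calculation based on Sanov's theorem and Varadhan's lemma \citep{dz}, and exponents of a similar form arise for randomized decoders \citep{merhav}. Two obstacles appear at the radius $a_nn^{-r}$. There $nI_\omega(t)$ may diverge arbitrarily slowly, so the $\log n$ lost in the usual prior mass argument is too much. Also, the random fluctuations of the log posterior density are of order $\omega(nt)^{1/2}$, which can be far larger than $nI_\omega(t)$. We show that \eqref{eq:I} is nevertheless the correct exponent.

\subsection{Posterior convergence rates}
\label{SS:rates}

Fix constants $B\ge1$, $\delta\in(0,1]$ and $\gamma\ge0$.

\begin{assumption}
\label{asp:design}
We have $|Z|\le1$, and the smallest eigenvalue of $P(ZZ^\top)$ is at least $1/B$. Given $Z=z$, the pair $(X,Y)$ has a density, with respect to Lebesgue times counting measure, that lies in $[1/B,B]$ whenever $|x-\theta^{\star\top}z|\le\delta$.
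\end{assumption}

\begin{assumption}
\label{asp:risk}
For all $\theta$, $R(\theta)-R(\theta^\star)\ge B^{-1}\min(|\theta-\theta^\star|,\delta)^{1+\gamma}$. For each $u\le\delta$, the risk $R$ is Lipschitz with constant $Bu^\gamma$ on $\{|\theta-\theta^\star|\le u\}$.
\end{assumption}

\begin{assumption}
\label{asp:prior}
On $\{|\theta-\theta^\star|\le\delta\}$, the prior has a density with values in $[1/B,B]$.
\end{assumption}

Assumption~\ref{asp:risk} involves only the risk. The response need not be monotone, and the best cutoff need not be linear in $z$. The assumption holds with $\gamma=1$ if $\theta^\star$ is a well-separated minimum near which $R$ has a continuous positive definite Hessian, as in \citet{kp}. For $\gamma=0$, its second half follows from Assumption~\ref{asp:design} after enlarging $B$. The Lipschitz condition, and the requirement that both outcomes can occur near the cutoff, are not imposed by \citet{sm17}. Section~\ref{SS:monotone} treats their setting without either one.

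\begin{theorem}
\label{thm:main}
Under Assumptions~\ref{asp:design}--\ref{asp:prior}, there is $t_0>0$ such that
\[ I_\omega(t)\asymp t^{1+\gamma}\min(\omega,t^\gamma),\qquad 0<t\le t_0,\quad 0<\omega\le\infty. \]
Moreover, for each $\eps\in(0,1)$ there is $N_\eps<\infty$ such that
\begin{equation}
\label{eq:main}
e^{-(1+\eps)nI_\omega(t)}\le\E\,\Pi_n^\omega(A_t)\le\E\sup_{w\ge\omega}\Pi_n^w(A_t)\le e^{-(1-\eps)nI_\omega(t)}
\end{equation}
for all $n$, $t\le t_0$ and $\omega\in(0,\infty)$ satisfying $nI_\omega(t)\ge N_\eps$. The constants depend only on $(d,B,\delta,\gamma)$ and, in the case of $N_\eps$, on $\eps$.
\end{theorem}

\begin{proof}
See Appendix~\ref{proofs:rates}.
\end{proof}

Because of the supremum in \eqref{eq:main}, the upper bound applies to any data-dependent learning rate that is at least $\omega$. The two bounds together characterize concentration.

\begin{corollary}
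\label{crl:rate}
Under Assumptions~\ref{asp:design}--\ref{asp:prior}, let $n\omega_n\to\infty$ and set
\[ s_n=\max\{n^{-r},(n\omega_n)^{-1/(1+\gamma)}\}. \]
Then $\Pi_n^{\omega_n}(A_{t_n})=o_P(1)$ if and only if $t_n/s_n\to\infty$. In particular, the posterior converges at the rate $n^{-r}$ if and only if $\liminf n^{\gamma r}\omega_n>0$.
\end{corollary}

\begin{proof}
See Appendix~\ref{proofs:rates}.
\end{proof}

\subsection{On the optimality of the exponent}
\label{SS:optimal}

Let $\widehat\Pi_n$ be any data-dependent distribution for $\theta$, such as a Bayesian posterior or a point mass at an estimator. A comparison must exclude procedures like the point mass at $\theta^\star$, and we do this in the manner of \citet{bahadur}. Call $\widehat\Pi_n$ \emph{locally consistent} at the radii $t_n$ if $\E_{Q_n}\widehat\Pi_n(A_{t_n})\to1$ for every sequence $Q_n$ with
\[ K(Q_n)\le2I_\infty(t_n)\quad\text{and}\quad\liminf_{n\to\infty}\;t_n^{-(1+\gamma)}\inf_{\theta\notin A_{t_n}}\Delta_{Q_n}(\theta)>0. \]
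In words, the procedure has to leave the ball around $\theta^\star$ when, under a nearby law, every point of that ball is clearly suboptimal.

\begin{theorem}
\label{thm:optimal}
Under Assumptions~\ref{asp:design}--\ref{asp:prior}, let $t_n\le t_0$ and $n^rt_n\to\infty$. Every locally consistent procedure satisfies
\[ \E\,\widehat\Pi_n(A_{t_n})\ge\exp\{-(1+o(1))\,nI_\infty(t_n)\}. \]
The Gibbs posterior $\Pi_n^{\omega_n}$ is locally consistent whenever $nI_{\omega_n}(t_n)\to\infty$, and it attains this bound whenever $\omega_n/t_n^\gamma\to\infty$.
\end{theorem}

\begin{proof}
See Appendix~\ref{proofs:rates}.
\end{proof}

So, if $\gamma>0$, the unscaled posterior $\Pi_n^1$ has the best possible exponent along every sequence of shrinking radii at which it concentrates.

\subsection{On the scalar monotone problem}
\label{SS:monotone}

In the original problem, Assumptions~\ref{asp:design}--\ref{asp:risk} can be replaced by the following condition, which involves no index $\gamma$.

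\begin{assumption}
\label{asp:mono}
We have $d=1$ and $Z\equiv1$. The function $\eta$ is non-decreasing, at most $\frac12$ to the left of $\theta^\star$, and at least $\frac12$ to the right. The variable $X$ has a density $p$, whose values on $[\theta^\star-\delta,\theta^\star+\delta]$ lie in $[1/B,B]$.
\end{assumption}

Write $m(x)=|2\eta(x)-1|$, and define
\[ h_\omega(m)=\begin{cases}1-(1-m^2)^{1/2},&m\le\tanh\omega,\\ 1-\cosh\omega+m\sinh\omega,&m>\tanh\omega,\end{cases} \]
and
\[ H^\pm_\omega(t)=\int_0^th_\omega\{m(\theta^\star\pm x)\}\,p(\theta^\star\pm x)\,dx. \]

\begin{theorem}
\label{thm:mono}
Under Assumptions~\ref{asp:prior}--\ref{asp:mono}, the following hold for all $n\ge1$, $\omega\in(0,\infty)$ and $0<t\le\delta/2$.
\begin{enumerate}
\item[(a)] $I_\omega(t)=-\log[1-\min\{H_\omega^-(t),H_\omega^+(t)\}]$.
\item[(b)] $\E\sup_{w\ge\omega}\Pi_n^w(A_t)\le Ce^{-nI_\omega(t)}$.
\item[(c)] If $t\le\delta/4$, $\eps\in(0,1]$ and $J=nI_\omega\{(1+\eps)t\}$, then
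\[ \E\,\Pi_n^\omega(A_t)\ge\exp\{-J-C_\eps(1+\omega)(1+J^{1/2})\}. \]
\end{enumerate}
Here $C$ depends only on $(B,\delta)$, and $C_\eps$ only on $(B,\delta,\eps)$.
\end{theorem}

\begin{proof}
See Appendix~\ref{proofs:mono}.
\end{proof}

The Appendix also shows that
\begin{equation}
\label{eq:h}
\tfrac13m\min(m,\omega)\le h_\omega(m)\le m\min(m,\omega).
\end{equation}
Under \eqref{eq:margin}, part~(b) therefore bounds the expected mass outside any small radius $an^{-r}$ by $C\exp\{-ca^{1+\gamma}\min(a^\gamma,n^{\gamma r}\omega)\}$. This contains both results quoted in Section~\ref{SS:known}, and it also covers the boundary case $\omega_n\asymp n^{-\gamma r}$. If $m$ behaves like a power, the constant can be computed.

\begin{corollary}
\label{crl:constant}
Under Assumptions~\ref{asp:prior}--\ref{asp:mono}, let $p$ be continuous at $\theta^\star$. Suppose that $m(\theta^\star\pm x)/x^\gamma\to\mu_\pm\in(0,\infty]$ as $x\downarrow0$, where $\gamma>0$ and $\mu=\min(\mu_-,\mu_+)<\infty$. Let $\omega_n$ be bounded, and let $t_n=a_nn^{-r}\to0$ with $a_n\to\infty$. If $\liminf n^{\gamma r}\omega_n>0$, then
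\[ -\log\E\,\Pi_n^{\omega_n}(A_{t_n})\sim p(\theta^\star)\,\mu^2\,\Psi_\gamma(k_n)\,a_n^{1+2\gamma}, \]
where $k_n=\min\{1,\omega_n/(\mu t_n^\gamma)\}$ and
\[ \Psi_\gamma(k)=\frac{k}{1+\gamma}-\frac{k^2}{2}+\frac{\gamma^2k^{2+1/\gamma}}{(1+\gamma)(1+2\gamma)}. \]
If instead $\liminf n^{\gamma r}\omega_n=0$, then $\Pi_n^{\omega_n}(A_{t_n})$ is not $o_P(1)$ for some such $a_n$.
\end{corollary}

\begin{proof}
See Appendix~\ref{proofs:mono}.
\end{proof}

The function $\Psi_\gamma$ increases strictly on $[0,1]$, up to $1/\{2(1+2\gamma)\}$. Hence scaling down the loss costs nothing in the exponent exactly when $k_n\to1$. Taking $\gamma=1$, $\mu=2\eta'(\theta^\star)$ and $\omega_n=1$ gives the formula in Section~\ref{S:intro}. The constant $\frac23$ there agrees with the tail of Chernoff's distribution \citep{groeneboom}.

\section{Examples}
\label{S:examples}

\begin{description}
\item[\it Example 1.] In all four simulation designs of \citet{sm17}, $\eta$ is the distribution function of $X$. Put $u=\min_\pm|\eta(\theta^\star\pm t)-\frac12|$. If $\tanh\omega\ge2u$, then a change of variables in Theorem~\ref{thm:mono} gives
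\[ \E\,\Pi_n^\omega(A_t)\le C\Bigl[1-\int_0^u\{1-(1-4v^2)^{1/2}\}\,dv\Bigr]^n\le Ce^{-2nu^3/3} \]
for every $n$ and $t\le\delta/2$. By Corollary~\ref{crl:constant}, the constant $\frac23$ cannot be increased.

\item[\it Example 2.] Let $X$ be uniform on $[-\frac12,\frac12]$, and let $\eta(x)=\frac12\{1+m\sign(x)\}$ for a constant $m\in(0,1)$. Then $I_\omega(t)=-\log\{1-t\,h_\omega(m)\}$ for small $t$. The exponent increases with $\omega$ up to $\omega=\artanh m$ and is constant afterwards. The Gibbs posterior equals the correctly specified Bayesian posterior at $\omega=2\artanh m$, so half of the Bayesian learning rate already gives the full exponent.
\end{description}

\section{Conclusion}
\label{S:discuss}

We have replaced the $o_P(1)$ conclusion for the MCID Gibbs posterior by an exact exponent, valid down to the convergence rate itself. Two thresholds for the learning rate emerge. The rate $n^{-r}$ is kept precisely when $\omega\gtrsim n^{-\gamma r}$, and the exponent at radius $t$ becomes optimal once $\omega$ is large compared with $t^\gamma$.

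These results concern concentration, and they do not imply that credible sets are calibrated. The constants in Theorem~\ref{thm:main} also depend on $d$, so a nonparametric personalized MCID, as in \citet{sm23}, is not covered.

\appendix

\section{Technical details and proofs}

\subsection{Preliminary results}

By translation, we take $\theta^\star=0$. Put $S(\theta)=n\{R_n(\theta)-R_n(0)\}$. The letters $c$ and $C$ denote positive constants depending only on the constants in the assumptions. A subscript such as $\eps$ indicates further dependence.

We use four standard facts. First, if $0\le x\le1$ and $C\ge1$, then $x\le x^{\lambda/w}$ gives
\begin{equation}
\label{eq:power}
x\le Ce^{-wy}\implies x\le Ce^{-\lambda y},\qquad 0<\lambda\le w.
\end{equation}
This use of fractional powers goes back to \citet{gallager}.

Second, the entropy inequality states that $Qg\le K(Q)+\log Pe^g$ for bounded $g$. It implies that
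\begin{equation}
\label{eq:entropy}
\lambda(Q-P)g\le K(Q)+\lambda^2e^\lambda P(F),\qquad |g|\le1_F,\quad\lambda>0.
\end{equation}

Third, for a statistic $T$ with values in $[0,1]$, the data processing inequality gives
\begin{equation}
\label{eq:twopoint}
(\E_QT)\log(1/\E T)\le nK(Q)+\log2.
\end{equation}

Fourth, let $\varphi(q)=q\log q-q+1$. If $P\tilde q\ge1$ and $dQ/dP=\tilde q/P\tilde q$, then
\begin{equation}
\label{eq:normalize}
K(Q)\le(P\tilde q)K(Q)+\varphi(P\tilde q)=P\varphi(\tilde q).
\end{equation}

Next, define the sets
\[ F(\theta,s)=\{(x,z,y):|x-\theta^\top z|\le s\},\qquad G(\theta,s)=F(\theta,s)\cap\{\ell_\theta=0\}. \]
Since $|Z|\le1$, we have $|\ell_{\theta'}-\ell_\theta|\le1_{F(\theta,s)}$ when $|\theta'-\theta|\le s$. Under Assumption~\ref{asp:design}, if $|\theta|+s\le\delta$, then
\begin{equation}
\label{eq:slab}
PF(\theta,s)\le4Bs,\qquad P[G(\theta,s)\cap\{\ell_{\theta'}=1\}]\ge s/B^2\quad\text{for }|\theta'-\theta|\ge s.
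\end{equation}
To see the second bound, let $v$ be the unit vector in the direction of $\theta'-\theta$. Given $Z$, the two rules disagree on an interval of length at least $s|v^\top Z|$ inside $F(\theta,s)$, and $P|v^\top Z|\ge P(v^\top Z)^2\ge1/B$.

For a sample from $Q$ and $s\in(0,\infty]$, set
\[ V(\theta,s)=n\sup_{|\theta'-\theta|\le s}|(\PP_n-Q)(\ell_{\theta'}-\ell_\theta)|. \]

\begin{lemma}
\label{lem:fluct}
Let $Q\ll P$, $f=QF(\theta,s)$ and $\lambda>0$. Then
\[ \E_QV(\theta,s)\le C(nf)^{1/2},\qquad \E_Qe^{\lambda V(\theta,s)}\le\exp\{1+nf(e^{C\lambda^2}-1)\}. \]
\end{lemma}

\begin{proof}
By symmetrization \citep[Lemma~2.3.1]{vw}, we may replace $V$ in both expectations by $2T$, where $T$ is the supremum of the corresponding absolute Rademacher sums. Given the data, $T$ involves only the $N$ observations in $F(\theta,s)$. The losses are indicators of a VC class of dimension at most $d+1$, so the entropy integral bound \citep[Corollary~2.2.8 and Theorem~2.6.4]{vw} shows that $T$ has conditional mean at most $CN^{1/2}$. Changing one sign changes $T$ by at most $2$. By the bounded differences inequality \citep{mcdiarmid}, the conditional mean of $e^{2\lambda T}$ is thus at most
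\[ \exp(C\lambda N^{1/2}+2\lambda^2N)\le\exp(1+C\lambda^2N). \]
Now average over $N$, which is binomial with parameters $n$ and $f$.
\end{proof}

\subsection{Proofs from Sections~\ref{SS:rates} and \ref{SS:optimal}}
\label{proofs:rates}

Assumptions~\ref{asp:design}--\ref{asp:prior} are in force. Write
\[ b_\omega(u)=u^{1+\gamma}\min(\omega,u^\gamma),\qquad b=b_\omega(t),\qquad\tau=t^\gamma\le1. \]
Note that $b_\omega(u)/u$ is non-decreasing. We begin with a bound whose exponent has the right order but not the right constant.

\begin{lemma}
\label{lem:crude}
There is $c_0>0$ such that $\E\sup_{w\ge\omega}\Pi_n^w(A_u)\le Ce^{-c_0nb_\omega(u)}$ for all $u\le\delta$.
\end{lemma}

\begin{proof}
For $v\le\delta/2$, put $D_v=\{v<|\theta|\le2v\}$ and $V=V(0,2v)$. For $\delta/2<v\le\delta$, put $D_v=A_v$ and $V=V(0,\infty)$. In both cases $\Pi(D_v)\le Cv^d$, and Lemma~\ref{lem:fluct} applies with $f\le Cv$.

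The excess risk is at least $v^{1+\gamma}/B$ on $D_v$. It is at most half of that on the ball of radius $v/(2B^2)$, which has prior mass at least $cv^d$. Hence
\[ \Pi_n^w(D_v)\le C\exp[-w\{nv^{1+\gamma}/(2B)-2V\}]. \]
Apply \eqref{eq:power} with $\lambda=c\min(\omega,v^\gamma)$, for a small $c$, and then Lemma~\ref{lem:fluct}. This gives
\[ \E\sup_{w\ge\omega}\Pi_n^w(D_v)\le C\exp\{-\lambda nv^{1+\gamma}/(2B)+Cnv\lambda^2\}\le Ce^{-c_0nb_\omega(v)}. \]
If $nb_\omega(u)\ge1$, sum over $v=2^ju\le\delta$, using $b_\omega(2^ju)\ge2^jb_\omega(u)$. Otherwise the claim is trivial.
\end{proof}

The next lemma localizes the variational problem \eqref{eq:I}.

\begin{lemma}
\label{lem:local}
There are constants $C_1$ and $M\ge\max(2,C_1/c_0)$ such that the following hold for $t\le t_0=\delta/(4M)$ and $\omega\in(0,\infty]$. Call $Q$ \emph{local} if $K(Q)\le2C_1t\tau^2$.
\begin{enumerate}
\item[(a)] $cb\le I_\omega(t)\le C_1b$.
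\item[(b)] If $K(Q)+\omega\Delta_Q(\theta)\le2C_1b$, then $|\theta|\le Mt$. If $Q$ is local, then $R_Q(\theta)>R_Q(0)$ for all $|\theta|>Mt$.
\item[(c)] If $Q$ is local, then $QF(0,2Mt)\le Ct$. For each $\xi>0$ there is $\kappa(\xi)\in(0,1)$, not depending on $t$, such that every local $Q$, with density $q=dQ/dP$, satisfies
\[ \int_{F(\theta,\kappa(\xi)t)}|q-1|\,dP\le\xi t\tau,\qquad|R_Q(\theta')-R_Q(\theta)|\le\xi t\tau \]
whenever $|\theta|\le Mt$ and $|\theta'-\theta|\le\kappa(\xi)t$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $3t\le\delta$. The choice $Q=P$ gives $I_\omega(t)\le B\omega t\tau$. Alternatively, take $|\theta_1|=2t$, and let $Q$ have density proportional to $1+a1_{G(\theta_1,t)}$, with $a=2^{2+\gamma}B^3\tau$. For $|\theta|\le t$, \eqref{eq:slab} shows that $R_Q(\theta)-R_Q(\theta_1)$, multiplied by the normalizing constant, is at least $at/B^2-B(2t)^{1+\gamma}>0$. So the inner infimum in \eqref{eq:I} is zero. Also $K(Q)\le Ct\tau^2$, by \eqref{eq:normalize}. This proves the upper bound in (a) and fixes $C_1$.

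For any $\theta$, put $u=\min(|\theta|,\delta)$, so that $P(\ell_\theta\ne\ell_0)\le Cu$. Use \eqref{eq:entropy} with $g=\ell_0-\ell_\theta$ and $\lambda=c\min(\omega,u^\gamma)$, for a small $c$, to get
\[ K(Q)+\omega\{R_Q(\theta)-R_Q(0)\}_+\ge\lambda u^{1+\gamma}/B-C\lambda^2u\ge cb_\omega(u). \]
This gives the lower bound in (a). For large $M$ it also gives both claims in (b), the second by taking $\omega=\infty$.

The first claim in (c) follows from \eqref{eq:entropy} with $\lambda=1$. Next take $g=\sign(q-1)1_{F(\theta,\kappa t)}$ and $\lambda=D\tau$, which yields
\[ \int_{F(\theta,\kappa t)}|q-1|\,dP\le(2C_1/D+4BDe^D\kappa)\,t\tau. \]
By Assumption~\ref{asp:risk}, $|R_Q(\theta')-R_Q(\theta)|$ exceeds this integral by at most $C\kappa t\tau$. Choose $D$ large and then $\kappa$ small.
\end{proof}

The following lemma is the key step. It starts from a law under which a point at distance at least $t$ is nearly optimal. At almost no extra cost, it produces a law under which the whole ball of radius $t$ is clearly suboptimal. This is what lets us handle large learning rates.

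\begin{lemma}
\label{lem:key}
For each $\eps\in(0,1)$ there are $\Lambda\ge1$ and $\beta>0$ such that, for every $t\le t_0$, some law $Q$ satisfies
\[ K(Q)\le(1+\eps)I_{\Lambda\tau}(t),\qquad\inf_{|\theta|\le t}\Delta_Q(\theta)\ge\beta t\tau. \]
In particular, $Q$ is local and $I_\infty(t)\le(1+\eps)I_{\Lambda\tau}(t)$.
\end{lemma}

\begin{proof}
Let $\chi(x)=x\log(1+x)$ for $x\ge0$. This function is convex and increasing, with $\chi(x)\le x^2$ and $\chi(Dx)\le D^2\chi(x)$ for $D\ge1$. Also $\chi(|q-1|)\le2\varphi(q)$. For $q\ge1$ this follows from $\log(1+x)\ge2x/(2+x)$, and for $q<1$ from $\varphi(q)\ge(1-q)^2/2$. We claim that
\begin{equation}
\label{eq:add}
\varphi(q+a)\le(1+2\zeta)\varphi(q)+2\chi(a)/\zeta,\qquad q,a\ge0,\quad0<\zeta\le1.
\end{equation}
Indeed, with $x=|q-1|$, convexity gives
\[ \varphi(q+a)-\varphi(q)\le a\log(q+a)\le\chi(a)+a\log(1+x). \]
The last term is at most $\zeta\chi(x)$ if $a\le\zeta x$, and at most $\chi(a)/\zeta$ otherwise.

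Fix a large integer $k$. Define $v_1=1/k$ and $v_{j+1}=\min\{v_j/2,\kappa(v_j)\}$, and put $\Lambda=1/v_k$. Choose $Q_0$, with density $q$, and $|\theta_0|\ge t$ such that
\[ K(Q_0)+\Lambda\tau\Delta_{Q_0}(\theta_0)\le(1+1/k)I_{\Lambda\tau}(t). \]
By Lemma~\ref{lem:local}, $Q_0$ is local, $|\theta_0|\le Mt$, and $\Delta_{Q_0}(\theta_0)\le2C_1v_kt\tau$.

The sets $D_j=F(\theta_0,v_jt)\setminus F(\theta_0,v_{j+1}t)$, $1\le j\le k$, are disjoint, and $P\chi(|q-1|)\le2K(Q_0)$. So some $j$ satisfies $\int_{D_j}\chi(|q-1|)\,dP\le4C_1t\tau^2/k$. For this $j$, put
\[ s=v_jt,\qquad a_0=\frac1{4Bs}\int_{D_j}|q-1|\,dP,\qquad\theta_1=\theta_0+s\,\theta_0/|\theta_0|. \]
Since $P(D_j)\le4Bs$ and $\chi(0)=0$, Jensen's inequality gives $s\chi(a_0)\le Ct\tau^2/k$. By Lemma~\ref{lem:local}(c), the integral of $|q-1|$ over $F(\theta_0,v_{j+1}t)$ is at most $s\tau$. Hence
\[ \Delta_{Q_0}(\theta_1)\le\Delta_{Q_0}(\theta_0)+|R(\theta_1)-R(\theta_0)|+\int_{F(\theta_0,s)}|q-1|\,dP\le C_2s(\tau+a_0), \]
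where $C_2$ does not depend on $k$.

Now set $a=B^2(C_2+1)(\tau+a_0)$ and $\tilde q=q+a1_{G(\theta_1,s)}$, and let $Q$ have density $\tilde q/P\tilde q$. Since $sa_0\le1$, we have $1\le P\tilde q\le C$. Any $\theta$ with $|\theta|\le t$ is at distance at least $s$ from $\theta_1$. So \eqref{eq:slab} gives
\[ (P\tilde q)\{R_Q(\theta)-R_Q(\theta_1)\}\ge-\Delta_{Q_0}(\theta_1)+as/B^2\ge s\tau\ge v_kt\tau. \]
This is the required bound on $\Delta_Q$, with $\beta=v_k/C$.

Finally, $s\chi(a)\le Cs\{\tau^2+\chi(a_0)\}\le Ct\tau^2/k$. Using \eqref{eq:normalize}, and \eqref{eq:add} with $\zeta=k^{-1/2}$, we get
\[ K(Q)\le(1+2\zeta)K(Q_0)+8Bs\chi(a)/\zeta\le(1+Ck^{-1/2})I_{\Lambda\tau}(t). \]
The last step uses Lemma~\ref{lem:local}(a), and $C$ does not depend on $k$. Take $k$ large.
\end{proof}

\begin{lemma}
\label{lem:leave}
Let $t\le t_0$. If $Q$ is local and $\Delta_Q(\theta)\ge\beta t\tau$ for all $|\theta|\le t$, then $\E_Q\Pi_n^\omega(A_t)\ge1-C_\beta(nb)^{-1/2}$.
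\end{lemma}

\begin{proof}
By Lemma~\ref{lem:local}(b), some $\theta_1$ with $|\theta_1|\le Mt$ has $\Delta_Q(\theta_1)\le\beta t\tau/4$. By part~(c), $\Delta_Q\le\beta t\tau/2$ on the ball of radius $\kappa(\beta/4)t$ around $\theta_1$. With $V=V(0,2Mt)$, it follows that
\[ \Pi_n^\omega(A_t^c)\le C_\beta\exp\{-\omega(\beta nt\tau/2-2V)\}. \]
This is at most $C_\beta e^{-\beta nb/4}$ unless $V>\beta nt\tau/8$. Since $\E_QV\le C(nt)^{1/2}$, that event has probability at most $C_\beta(nt\tau^2)^{-1/2}\le C_\beta(nb)^{-1/2}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The order of $I_\omega(t)$ is given by Lemma~\ref{lem:local}(a). Write $I=I_\omega(t)$, fix a small $\eps$, and take $\Lambda$ and $\beta$ from Lemma~\ref{lem:key}. It suffices to prove \eqref{eq:main} with $C\eps$ in place of $\eps$.

\emph{Upper bound.} Put $L=\min(\omega,\Lambda\tau)$. By Lemma~\ref{lem:key} and the definition of $b$,
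\begin{equation}
\label{eq:L}
I_L(t)\ge(1-\eps)I,\qquad L\le\Lambda,\qquad Lt\tau\le\Lambda b,\qquad L^2t\le\Lambda^2b.
\end{equation}
Let $S_*=\min_{|\theta|\le Mt}S(\theta)$. We first show that
\begin{equation}
\label{eq:csiszar}
\E e^{-L\{S(\theta)-S_*\}}\le e^{-nI_L(t)},\qquad t\le|\theta|\le Mt,
\end{equation}
by the convexity argument of \citet{csiszar}. The functional
\[ \Phi(Q)=L\sup_{|\theta'|\le Mt}Q(\ell_\theta-\ell_{\theta'}) \]
is non-negative and is a supremum of linear functionals. The left side of \eqref{eq:csiszar} equals $\E e^{-n\Phi(\PP_n)}$. Let $\QQ$ be the law of the sample with $P^n$-density proportional to $e^{-n\Phi(\PP_n)}$, and let $Q$ be its common marginal. Divergence from a product measure is at least the sum of the marginal divergences, so
\[ -\log\E e^{-n\Phi(\PP_n)}=\int\log\frac{d\QQ}{dP^n}\,d\QQ+n\int\Phi(\PP_n)\,d\QQ\ge n\{K(Q)+\Phi(Q)\}. \]
If $Q$ is local, then $\Phi(Q)=L\Delta_Q(\theta)$ by Lemma~\ref{lem:local}(b). If not, then $K(Q)\ge I_L(t)$ by Lemma~\ref{lem:local}(a). Either way, \eqref{eq:csiszar} follows.

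Let $s=\sigma t$, with $\sigma\in(0,1)$ to be chosen, and set
\[ \Omega=\sup\{|S(\theta')-S(\theta)|:|\theta|\le Mt,\ |\theta'-\theta|\le s\}. \]
Take an $s$-net $\{\theta_j\}$ of the ball of radius $Mt$, with at most $C\sigma^{-d}$ points. Then $\Omega\le Cns\tau+2\max_jV(\theta_j,2s)$. Lemma~\ref{lem:fluct} and \eqref{eq:L} give
\[ (\E e^{2L\Omega/\eps})^\eps\le C\sigma^{-d}\exp\{C_\eps ns(L\tau+L^2)\}\le C\sigma^{-d}\exp(C_\eps\sigma nb), \]
where $C_\eps$ does not depend on $\sigma$. Fix $\sigma$, depending only on $\eps$ and the constants in the assumptions, so that $C_\eps\sigma b\le\eps I$.

Cover $\{t\le|\theta|\le Mt\}$ by at most $C\sigma^{-d}$ balls of radius $s$ with centers in that set. Let $D$ be one of them, with center $\theta$. Compare $D$ with the ball of radius $s$ around a point where $S_*$ is attained. The two prior masses differ by a factor of at most $B^2$, so
\[ \Pi_n^w(D)\le B^2\exp[-w\{S(\theta)-S_*-2\Omega\}]. \]
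Apply \eqref{eq:power} with $\lambda=(1-\eps)L$, then H\"older's inequality and \eqref{eq:csiszar}, to get
\[ \E\sup_{w\ge\omega}\Pi_n^w(D)\le B^2e^{-(1-\eps)nI_L(t)}(\E e^{2L\Omega/\eps})^\eps\le C_\eps e^{-(1-3\eps)nI}. \]
Since $c_0M\ge C_1$, Lemma~\ref{lem:crude} shows that $A_{Mt}$ contributes at most $Ce^{-nI}$. Summing gives the bound $C_\eps e^{-(1-3\eps)nI}$, which is at most $e^{-(1-4\eps)nI}$ when $nI$ is large.

\emph{Lower bound for $\omega>\Lambda\tau$.} The law $Q$ in Lemma~\ref{lem:key} has $K(Q)\le(1+\eps)I$. By Lemma~\ref{lem:leave}, $\E_Q\Pi_n^\omega(A_t)\ge1-\eps$ when $nI$ is large. The bound now follows from \eqref{eq:twopoint}.

\emph{Lower bound for $\omega\le\Lambda\tau$.} Choose $Q$ and $|\theta|\ge t$ with $K(Q)+\omega\Delta_Q(\theta)\le(1+\eps)I$. Then $Q$ is local and $|\theta|\le Mt$. Put $\xi=\eps/\Lambda$. At least half of the ball of radius $\kappa(\xi)t$ around $\theta$ lies in $A_t$, and there $\Delta_Q\le\Delta_Q(\theta)+\xi t\tau$. Conditioning the posterior on the ball of radius $2Mt$ can only lower the mass of $A_t$. Hence, for a sample from $Q$,
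\[ \log\Pi_n^\omega(A_t)\ge-C_\eps-n\omega\{\Delta_Q(\theta)+\xi t\tau\}-2\omega V(0,2Mt). \]
Now use the entropy inequality for $P^n$ and $Q^n$, Lemma~\ref{lem:fluct}, and \eqref{eq:L} with $L=\omega$:
\begin{align*}
\log\E\,\Pi_n^\omega(A_t)&\ge\E_Q\log\Pi_n^\omega(A_t)-nK(Q)\\
&\ge-(1+\eps)nI-\eps nb-C_\eps\{1+(nb)^{1/2}\}.
\end{align*}
Since $b\le CI$, this is at least $-(1+C\eps)nI$ when $nI$ is large.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{crl:rate}]
We have $s_n\to0$, and $D\le nb_{\omega_n}(Ds_n)\le D^{1+2\gamma}$ for $D\ge1$. For each large fixed $D$, Theorem~\ref{thm:main} thus gives, for all large $n$,
\[ e^{-CD^{1+2\gamma}}\le\E\,\Pi_n^{\omega_n}(A_{Ds_n})\le e^{-cD}. \]
Both directions follow, since the mass lies in $[0,1]$ and is monotone in the radius.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:optimal}]
Fix $\eps$, and let $Q_n$ be the law in Lemma~\ref{lem:key} at $t=t_n$. Then $K(Q_n)\le(1+\eps)I_\infty(t_n)$, and local consistency gives $\E_{Q_n}\widehat\Pi_n(A_{t_n})\to1$. Since $nI_\infty(t_n)\to\infty$, the bound follows from \eqref{eq:twopoint} on letting $\eps\downarrow0$.

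Lemma~\ref{lem:leave} shows that the Gibbs posterior is locally consistent when $nI_{\omega_n}(t_n)\to\infty$. If $\omega_n/t_n^\gamma\to\infty$, then $I_{\omega_n}(t_n)\sim I_\infty(t_n)$ by Lemma~\ref{lem:key}, and Theorem~\ref{thm:main} shows that the bound is attained.
\end{proof}

\subsection{Proofs from Section~\ref{SS:monotone}}
\label{proofs:mono}

Now Assumptions~\ref{asp:prior}--\ref{asp:mono} are in force. The map $(x,y)\mapsto(-x,-y)$ exchanges the two sides of $\theta^\star=0$, so we work on the right. Let
\[ g(\lambda,m)=1-\cosh\lambda+m\sinh\lambda,\qquad\lambda\ge0, \]
so that $\E(e^{-\lambda Y}\mid X=x)=1-g\{\lambda,m(x)\}$ for $x>0$. The function $g$ is concave in $\lambda$ and non-decreasing in $m$, and
\begin{equation}
\label{eq:sech}
g(\lambda,m)\ge1-1/\cosh\lambda\quad\text{if }\tanh\lambda\le m.
\end{equation}
Its maximum over $0\le\lambda\le\omega$ is $h_\omega(m)$, attained at $\min(\omega,\artanh m)$. The lower bound in \eqref{eq:h} follows by taking $\lambda=\min(m,\omega)$ and using $\cosh\lambda\le1+\frac23\lambda^2$ on $[0,1]$. The upper bound follows from $g\le m\lambda$ and $1-(1-m^2)^{1/2}\le m^2$.

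For $x>0$, define the non-decreasing functions
\[ \lambda(x)=\min\{\omega,\artanh m(x)\},\qquad\psi(x)=h_\omega\{m(x)\}. \]
Put $f_u(x,y)=\lambda(x)\,y\,1\{0<x<u\}$, so that $Pe^{-f_u}=1-H_\omega^+(u)$. Let $Q_u$ have $P$-density proportional to $e^{-f_u}$.

Under $Q_u$, an outcome at $x\in(0,u)$ has mean zero if $m(x)\le\tanh\omega$. Otherwise it has positive mean and $\lambda(x)=\omega$. Conditional means at other $x$ are unchanged. Hence $R_{Q_u}$ is minimized at $0$ and is non-decreasing on $[0,\infty)$, and
\begin{equation}
\label{eq:slack}
Q_uf_u=\omega\Delta_{Q_u}(u).
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:mono}(a)]
By \eqref{eq:slack}, $K(Q_t)+\omega\Delta_{Q_t}(t)=-\log\{1-H_\omega^+(t)\}$. Conversely, let $\theta\ge t$ and $Q\ll P$, and write
\[ f_\theta(x,y)=\int_0^\omega y\,1\{0<x<\theta,\ \lambda(x)>v\}\,dv. \]
By monotonicity, each integrand equals $\ell_\theta-\ell_u$ almost everywhere, for some $u\in[0,\theta]$. So $Qf_\theta\le\omega\Delta_Q(\theta)$. The entropy inequality then gives
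\[ K(Q)+\omega\Delta_Q(\theta)\ge-\log Pe^{-f_\theta}\ge-\log\{1-H_\omega^+(t)\}. \]
Taking the minimum over the two sides completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:mono}(b)]
Transform $X$, $\theta$ and $t$ by the map $x\mapsto P(X\le x)-P(X\le0)$, keeping the same notation. Almost surely, no loss value changes. Now $X$ is uniform on an interval of length one containing $[0,t+c_1]$, where $c_1=\delta/(2B)$. On $[0,t+c_1]$, the prior density lies in $[B^{-2},B^2]$. The quantity $H_\omega^+(t)$ becomes $H=\int_0^t\psi\le1-c_1$.

We must bound the expected supremum of $\Pi_n^w\{(t,\infty)\}$ by $C(1-H)^n$. If $nH\le1$, this is trivial, because $(1-H)^n\ge e^{-1/c_1}$. Otherwise $s=1/\{n\psi(t)\}<t$. Put
\[ L=\max[\lambda(t-s),\min\{\lambda(t),1\}],\qquad\text{so that}\quad0<L\le\lambda(t)\le\omega. \]
Let $\lambda_0$ equal $0$ on $(-\infty,0]$, $\lambda$ on $(0,t-s)$, and $L$ on $[t-s,\infty)$. Define $\bar\lambda(x)=s^{-1}\int_{x-s}^x\lambda_0(u)\,du$. Then $\bar\lambda/L$ is the distribution function of a law $\nu$ on $[0,t]$ with density at most $1/s$. By Jensen's inequality,
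\begin{equation}
\label{eq:den}
\int e^{-wS}\,d\Pi\ge B^{-2}s\exp\Bigl(-w\int S\,d\nu\Bigr).
\end{equation}

We need three lower bounds on $g$.
\begin{enumerate}
\item[(i)] If $0<u<t-s$ and $x\ge u$, then $g\{\lambda_0(u),m(x)\}\ge\psi(u)$, by monotonicity in $m$.
\item[(ii)] If $x\ge t-s$, then $g\{L,m(x)\}\ge-2\psi(t)$. When $L=\lambda(t-s)$, the left side is non-negative. Otherwise $L\le1$, and \eqref{eq:sech} gives $\cosh L-1\le\psi(t)\cosh L\le2\psi(t)$.
\item[(iii)] If $x\ge t$, then $g\{L,m(x)\}\ge\psi(t)/3$. Indeed, the left side is at least $g[\min\{\lambda(t),1\},m(t)]$. This either equals $\psi(t)$ or is at least $1-1/\cosh1>\frac13$, and $\psi\le1$.
\end{enumerate}
Let $t_j=t+js$ for $0\le j\le k=\lfloor c_1/s\rfloor$. Concavity of $g$, Fubini's theorem and (i)--(iii) give
\[ \int_0^{t_j}g\{\bar\lambda(x),m(x)\}\,dx\ge\int_0^{t-s}\psi-s\psi(t)+\frac{js\psi(t)}3\ge H-\frac2n+\frac j{3n}. \]
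Define
\[ T_j=L\Bigl\{S(t_j)-\int S\,d\nu\Bigr\}=\sum_{i=1}^n\bar\lambda(X_i)Y_i1\{X_i<t_j\}. \]
By independence,
\[ \E e^{-T_j}\le\{1-H+(2-j/3)/n\}^n\le(1-H)^ne^{2/c_1-j/3}. \]

Let $D_j=(t_j,t_{j+1}]$ for $j<k$, and $D_k=(t_k,\infty)$. Then $\Pi(D_j)\le C(j+1)s$ for every $j\le k$; for $j=k$, this holds because $(k+1)s>c_1$. By \eqref{eq:den} and \eqref{eq:power},
\[ \sup_{w\ge\omega}\Pi_n^w(D_j)\le C(j+1)e^{-T_j}W_j,\qquad W_j=\sup_{v\ge t_j}e^{-L\{S(v)-S(t_j)\}}. \]
Condition on $X_1,\dots,X_n$. Then $W_j$ and $T_j$ are independent. Since $m(x)\ge\tanh L$ for $x\ge t$, we have $\E(e^{-2LY}\mid X=x)\le1$ there. So $e^{-2L\{S(v)-S(t_j)\}}$ is a non-negative supermartingale in $v$. Its maximal inequality shows that $W_j$ exceeds $z$ with conditional probability at most $z^{-2}$. Thus $W_j$ has conditional mean at most $2$. Summing over $j$ completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:mono}(c)]
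We return to the original scale. Put $t_1=(1+\eps/2)t$ and $t_2=(1+\eps)t$, and suppose that the right side attains the minimum in $I_\omega(t_2)$. Let $Q=Q_{t_1}$ and $T=n\PP_nf_{t_1}$. Let $\Gamma$ be the posterior probability of $(t,t_1]$ conditional on $[-t,t_1]$. A change of measure gives
\[ \E\,\Pi_n^\omega(A_t)\ge\E\,\Gamma\ge e^{-J}\,\E_Q(e^T\Gamma). \]
Under $Q$, the density of $X$ is $p\,(1-\psi1_{(0,t_1)})/\{1-H_\omega^+(t_1)\}$, and the denominator is at least $\delta/B$.

Suppose first that $m(t_1)>\min(\tanh\omega,\frac12)$. By \eqref{eq:sech}, $\psi\ge c\min(\omega,1)^2$ on $[t_1,t_2]$, and hence $\omega(nt)^{1/2}\le C_\eps(1+\omega)J^{1/2}$. Since $\Delta_Q\le\Delta_Q(t_1)$ on $(t,t_1]$,
\[ \log\Gamma\ge-C_\eps-n\omega\Delta_Q(t_1)-2\omega V(0,t_1). \]
Jensen's inequality, \eqref{eq:slack} and Lemma~\ref{lem:fluct} now give $\log\E_Q(e^T\Gamma)\ge-C_\eps-C\omega(nt)^{1/2}$, which suffices.

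Suppose instead that $m(t_1)\le\min(\tanh\omega,\frac12)$. Under $Q$, the outcomes on $(0,t_1)$ are then fair signs, and $\lambda^2\le C\psi$ there. So $\E_QT^2\le CJ$. Jensen's inequality, with weights proportional to $\Gamma$, gives
\[ \E_Q(e^T\Gamma)\ge(\E_Q\Gamma)\exp(-\E_Q|T|/\E_Q\Gamma). \]
It remains to show that $\E_Q\Gamma\ge c_\eps$, which we do by a classical cyclic shift argument.

On $[-t,t_1]$, the $Q$-density of $X$ is bounded above and below. Using it as the prior therefore changes $\Gamma$ by at most a constant factor. Raising an outcome located in $[-t,0]$ can only decrease $\Gamma$, so by coupling we may take those outcomes to be fair signs too. After a probability integral transform, the window is $[0,1]$, the prior is uniform, and the target interval is $(1-\alpha,1]$ with $\alpha\ge c_\eps$.

Condition on the number of observations in the window and on their outcomes, whose sum we call $\Sigma$. The locations are independent and uniform. The function $S(v)-v\Sigma$ is well defined on the circle $\RR/\mathbb Z$. Rotating all the locations rotates this function, up to an additive constant. So the probability measure proportional to $e^{-\omega\{S(v)-v\Sigma\}}\,dv$ gives $(1-\alpha,1]$ expected mass exactly $\alpha$. If $\Sigma\le0$, reweighting by the non-decreasing factor $e^{-\omega v\Sigma}$ can only increase this mass. Since $\Sigma\le0$ with probability at least $\frac12$, the expected posterior mass is at least $\alpha/2$.
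\end{proof}

\begin{proof}[Proof of Corollary~\ref{crl:constant}]
Let $\bar h_\omega(m)=\max_{0\le\lambda\le\omega}(m\lambda-\lambda^2/2)$, which is at least $m\min(m,\omega)/2$. For small $m$, the maximizers defining $h_\omega$ and $\bar h_\omega$ both lie in $[0,\min(\omega,2m)]$. There the two objectives differ by $O\{m^3\min(m,\omega)\}$. So $h_\omega(m)\sim\bar h_\omega(m)$ as $m\to0$, uniformly in $\omega$.

Both functions are non-decreasing in $m$, and $\bar h_\omega(Dm)\le D^2\bar h_\omega(m)$ for $D\ge1$. Theorem~\ref{thm:mono}(a) therefore gives
\[ I_{\omega_n}(t_n)\sim p(\theta^\star)\int_0^{t_n}\bar h_{\omega_n}(\mu x^\gamma)\,dx=p(\theta^\star)\mu^2t_n^{1+2\gamma}\int_0^1\bar h_{k_n}(u^\gamma)\,du. \]
Splitting the last integral at $u=k_n^{1/\gamma}$ shows that it equals $\Psi_\gamma(k_n)$. The same scaling inequality gives
\[ I_{\omega_n}\{(1+\eps)t_n\}\le\{(1+\eps)^{1+2\gamma}+o(1)\}\,I_{\omega_n}(t_n). \]
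If $\liminf n^{\gamma r}\omega_n>0$, then $nI_{\omega_n}(t_n)\gtrsim a_n^{1+\gamma}\to\infty$. The first claim follows from Theorem~\ref{thm:mono}(b)--(c) on letting $\eps\downarrow0$.

Otherwise, choose $a_n\to\infty$ so slowly that $t_n\to0$ and $a_n^{1+\gamma}n^{\gamma r}\omega_n\to0$ along a subsequence. By \eqref{eq:h}, $nI_{\omega_n}(2t_n)\to0$ along that subsequence. Theorem~\ref{thm:mono}(c) then keeps the expected mass bounded away from zero.
\end{proof}

\end{document}
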